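\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\BV}{\mathrm{BV}^{(2)}(\R)}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\Mat}[1]{\mathbf{#1}}

\title{The representer theorem for deep neural networks\\ by a change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Unser's representer theorem. The theorem concerns a deep network whose activation functions are trained on $M$ data points under a second-order total-variation penalty. It states that the minimum, if attained, is attained by linear splines with at most $M-2$ knots each. We replace every activation by its polygonal interpolant at the values it receives during training, and we write all the slopes of this polygon as integrals over one common parameter. The comparison of the penalties then reduces to the fact that consecutive intervals are disjoint. The argument needs neither the functional analysis of the original proof nor the smoothing and passage to the limit of the mean-value proof. It applies to every network, optimal or not, and to every loss function.
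\end{abstract}

\section{Introduction}

A learning problem that is posed over a function space has infinitely many unknowns but only finitely many data $(\V x_m,\V y_m)$, $m=1,\dots,M$. A representer theorem identifies a finitely parameterized family that contains a solution. For kernel methods, the proof takes a few lines: the orthogonal projection onto the span of the kernels centered at the $\V x_m$ leaves the predictions on the data unchanged and does not increase the norm \citep{Scholkopf2001}.

Our goal is an equally direct proof for deep networks with trainable activations. We begin by recalling the result and the interpolation problem behind it.

\subsection{Deep spline networks}

\citet{Unser2019} assigns to each neuron of a feedforward network its own activation $\sigma:\R\to\R$ and adds the total variation $\TV(\sigma)$ of the measure $\D^2\sigma$ to the training cost. His theorem says that, if a minimizer exists, then there is one whose activations are linear splines with at most $M-2$ knots.

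The original proof has two parts. The first freezes the inputs and outputs of every neuron on the training set, which leaves one scalar interpolation problem per neuron. We keep this idea. The second, which takes three appendices, solves the scalar problem. It equips the space of activations with a Banach structure, constructs a predual, and shows that sampling is weak*-continuous. It then invokes the extreme-point theorem of \citet{Unser2017}, a descendant of the work of \citet{Fisher1975}.

\subsection{Polygonal interpolation}

The second part can be replaced by a known inequality: the polygon through finitely many points on the graph of $\sigma$ has no larger penalty than $\sigma$. The link between the slope changes of such polygons and the variation of the derivative goes back to \citet{Riesz1911}. For interpolation and regression, see \citet{Pinkus1988}, \citet[Theorem~1]{Koenker1994}, and \citet[Proposition~7]{Mammen1997}.

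The simplest earlier proof that we know is that of Koenker et al. It uses the mean value theorem to find, between any two consecutive sites, a point at which $\sigma'$ equals the slope of the chord. This step fails for the very functions that the representer theorem produces. On $[-1,1]$, the ReLU $(x)_+=\max(x,0)$ has chord slope $1/2$, while its derivative takes only the values $0$ and $1$. The usual remedy is to smooth $\sigma$, control the effect on both the penalty and the samples, and pass to the limit, as in \citet[Theorem~3.3]{Savarese2019}. Other approaches rely on a dual certificate \citep{Debarre2022} or on the discretization of an integral representation \citep[Lemma~2.1]{Ki2024}.

\subsection{Road map}

We do not look for a special point in each interval. We let one point run through each interval, all in step, and take the average. This is a linear change of variable, so it is exact for nonsmooth activations as well. Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:discussion} compares it with the earlier arguments and lists some consequences.

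\section{From arbitrary activations to linear splines}
\label{sec:proof}

\subsection{The regularization functional}

Let $\D$ be the distributional derivative and $\mathcal S(\R)$ the Schwartz space. Following \citet{Unser2019}, we set
\[
\TV(\sigma)=\sup_{\varphi\in\mathcal S(\R):\,\|\varphi\|_\infty\le1}\langle \D^2\sigma,\varphi\rangle
\]
and denote by $\BV$ the space of functions for which this quantity is finite. By the Riesz--Markov theorem \citep[Theorem~6.19]{Rudin1987}, finiteness means that $w=\D^2\sigma$ is a finite signed Borel measure, and $\TV(\sigma)$ is then its total variation $|w|(\R)$. In particular,
\begin{equation}
\label{eq:disjoint}
\sum_m |w(I_m)|\le \TV(\sigma)\quad\text{for pairwise disjoint intervals } I_m .
\end{equation}

Point values of $\sigma$ are given a meaning in the usual way, by integrating $w$ twice. The bounded function $g_0(x)=w((-\infty,x])$ satisfies $\D g_0=w$, since Fubini's theorem gives $-\int g_0\varphi'\,\dd x=\int\varphi\,\dd w$ for $\varphi\in\mathcal S(\R)$. A distribution with zero derivative is constant. Hence $\D\sigma$ is a function $g=g_0+\text{const}$, and $\sigma$ is a primitive of $g$ almost everywhere. As in the original theorem, $\sigma$ is identified with this continuous representative. Thus, for all $x<y$,
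\begin{equation}
\label{eq:primitive}
\sigma(y)-\sigma(x)=\int_x^y g(u)\,\dd u,
\qquad
g(y)-g(x)=w\big((x,y]\big).
\end{equation}

\subsection{Supporting inequality}

\begin{lemma}[Polygonal interpolation does not increase $\TV$]
\label{lem:polygon}
Let $\sigma\in\BV$ and $z_1<\dots<z_M$ with $M\ge2$. Define the chord slopes
$c_m=\big(\sigma(z_{m+1})-\sigma(z_m)\big)/(z_{m+1}-z_m)$ for $m=1,\dots,M-1$ and the linear spline
\begin{equation}
\label{eq:polygon}
s(x)=\sigma(z_1)+c_1(x-z_1)+\sum_{m=2}^{M-1}(c_m-c_{m-1})\,(x-z_m)_+ .
\end{equation}
Then $s(z_m)=\sigma(z_m)$ for $m=1,\dots,M$, and $\TV(s)\le\TV(\sigma)$.
\end{lemma}

\begin{proof}
The spline agrees with $\sigma$ at $z_1$ and has slope $c_m$ on $[z_m,z_{m+1}]$, so it agrees with $\sigma$ at every $z_m$.

For $t\in[0,1]$, let $\xi_m(t)=(1-t)z_m+tz_{m+1}$. The substitution $u=\xi_m(t)$ in \eqref{eq:primitive} gives $c_m=\int_0^1 g(\xi_m(t))\,\dd t$. Therefore, for $m=2,\dots,M-1$,
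\begin{equation}
\label{eq:key}
c_m-c_{m-1}=\int_0^1 w\big(I_m(t)\big)\,\dd t,
\qquad\text{where } I_m(t)=\big(\xi_{m-1}(t),\,\xi_m(t)\big].
\end{equation}
For each $t$, the intervals $I_m(t)$ are disjoint because $\xi_1(t)<\dots<\xi_{M-1}(t)$. Since $\D^2(\cdot-z)_+=\delta(\cdot-z)$, we obtain from \eqref{eq:disjoint} that
\[
\TV(s)=\sum_{m=2}^{M-1}|c_m-c_{m-1}|
\le\int_0^1\sum_{m=2}^{M-1}\big|w\big(I_m(t)\big)\big|\,\dd t
\le\TV(\sigma).\qedhere
\]
\end{proof}

\subsection{The representer theorem}

A \emph{network} with layer sizes $(N_0,\dots,N_L)$ is specified by matrices $\Mat U_\ell\in\R^{N_\ell\times N_{\ell-1}}$, whose rows $\Mat u_{n,\ell}^T$ have unit norm, and by activations $\sigma_{n,\ell}\in\BV$, for $\ell=1,\dots,L$ and $n=1,\dots,N_\ell$. It computes the map
\[
\Mat f=\V\sigma_L\circ\Mat U_L\circ\cdots\circ\V\sigma_1\circ\Mat U_1:\ \R^{N_0}\to\R^{N_L},
\]
where $\V\sigma_\ell$ applies $\sigma_{n,\ell}$ to the $n$th coordinate of its argument.

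\begin{theorem}[Optimality of deep spline networks]
\label{thm:main}
Let $(\V x_m,\V y_m)\in\R^{N_0}\times\R^{N_L}$, $m=1,\dots,M$, be data with $M\ge2$. Let $E$ and $R_1,\dots,R_L$ be arbitrary nonnegative functions, let $\lambda,\mu\ge0$, and assign to each network the cost
\begin{equation}
\label{eq:cost}
\sum_{m=1}^M E\big(\V y_m,\Mat f(\V x_m)\big)
+\mu\sum_{\ell=1}^L R_\ell(\Mat U_\ell)
+\lambda\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}\TV(\sigma_{n,\ell}).
\end{equation}
Then, for every network, there is a network with the same weights, the same outputs at $\V x_1,\dots,\V x_M$, and no larger cost, whose activations are of the form
\begin{equation}
\label{eq:spline}
s_{n,\ell}(x)=b_{1,n,\ell}+b_{2,n,\ell}\,x+\sum_{k=1}^{K_{n,\ell}}a_{k,n,\ell}\,(x-\tau_{k,n,\ell})_+,
\qquad K_{n,\ell}\le M-2,
\end{equation}
with real coefficients and knots. In particular, if \eqref{eq:cost} has a minimizer, then it has a minimizer whose activations are all of the form \eqref{eq:spline}.
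\end{theorem}

\begin{proof}
Run the given network on the data, which produces the vectors $\V v_{m,0}=\V x_m$ and $\V v_{m,\ell}=\V\sigma_\ell(\Mat U_\ell\V v_{m,\ell-1})$. Neuron $(n,\ell)$ receives the values $\Mat u_{n,\ell}^T\V v_{m,\ell-1}$, $m=1,\dots,M$. Choose $M$ distinct real numbers that include these values, and let $s_{n,\ell}$ be the spline that Lemma~\ref{lem:polygon} associates with $\sigma_{n,\ell}$ and these numbers. It is of the form \eqref{eq:spline}.

Since $s_{n,\ell}$ and $\sigma_{n,\ell}$ agree on the values received, we have $\V s_\ell(\Mat U_\ell\V v_{m,\ell-1})=\V v_{m,\ell}$ for all $m$ and $\ell$. By induction on $\ell$, the network with weights $\Mat U_\ell$ and activations $s_{n,\ell}$ produces the same vectors $\V v_{m,\ell}$, including the outputs $\V v_{m,L}$. The first two terms of \eqref{eq:cost} are thus unchanged, and the third does not increase, by Lemma~\ref{lem:polygon}.
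\end{proof}

The last sentence of Theorem~\ref{thm:main} is the theorem of \citet{Unser2019}, with the same search space and the same bound on the number of knots. The assumptions made there that $E$ and $R_\ell$ are convex and that $E(\V y,\V y)=0$ are not needed. The condition $M\ge2$ is implicit in the original bound; for $M=1$, constant activations suffice.

\section{Interpretation and discussion}
\label{sec:discussion}

For fixed sites, the map $\sigma\mapsto s$ is a linear projection that preserves the samples and does not increase the penalty. It plays the role that the orthogonal projection has for kernel methods.

\subsection{Link with existing proofs}

Every proof needs some form of \eqref{eq:primitive}, since the cost involves point values of the activations. Beyond it, we have used one substitution and the triangle inequality. The earlier arguments need more.

\begin{itemize}
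\item \emph{Extreme points} \citep{Unser2019}. This route requires the predual of $\BV$, weak* compactness, and a description of the extreme points of the solution set. A neuron whose inputs all coincide is treated separately.

\item \emph{Mean value theorem} \citep{Koenker1994,Savarese2019}. This is the closest argument, and we borrow from it the idea of evaluating the derivative at one point per interval. To cover all of $\BV$, one adds a mollifier, a bound on the penalty of the mollified function, and the convergence of its chord slopes. Identity \eqref{eq:key} replaces these three steps as well as the mean value theorem itself.

\item \emph{Dual certificates} \citep{Debarre2022}. One establishes an optimality criterion by duality, constructs a second spline from the signs of the $c_m-c_{m-1}$, and checks that it meets the criterion.

\item \emph{Discretization of the measure} \citep{Ki2024}. One starts from a representation of $\sigma$ on a bounded interval as an integral of ReLUs. One then replaces the representing measure by a discrete one and verifies that the samples are preserved and that the variation does not grow.
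\end{itemize}

We claim novelty neither for the statement of Lemma~\ref{lem:polygon} nor for the individual ingredients of its proof. The integral formula for $c_m$ is the first-order case of the Hermite--Genocchi formula \citep{deBoor2005}. If one carries out the integration over $t$ in \eqref{eq:key}, one finds the classical expression of a second divided difference as the integral of a hat function against $\D^2\sigma$, which \citet{deBoor1976} applied to minimum-norm interpolation. By keeping $t$, we avoid computing these hat functions and their sum. On a uniform grid, averaging over a common shift is a standard way to show that cell averaging diminishes total variation, a basic fact about finite-volume schemes \citep{LeVeque1992}. Our contribution is to apply this device to the nonuniform sites seen by a neuron, where it yields the whole representer theorem.

The longer routes do give additional information, which Theorem~\ref{thm:main} does not assert and which we do not recover. The extreme-point method extends to other operators and measurements, while dual certificates describe all optimal interpolants, including the sparsest ones.

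\subsection{Generalizations}

The replacement preserves every signal inside the network on the training set and acts on each activation separately. The same proof therefore covers the following variants. The first three are those listed by \citet{Unser2019}.

\begin{itemize}
\item Some weights, activations, or pooling operations are fixed. One replaces only the trainable activations.
\item An activation is shared by $Q$ neurons. One interpolates at all the values that these neurons receive, which gives at most $QM-2$ knots.
\item The penalty is $\psi(\TV(\sigma))$ with $\psi$ nondecreasing.
\item The slopes are constrained by $\alpha\le\sigma'\le\beta$ almost everywhere, as in \citet{Unser2024}. Each $c_m$ is an average of $\sigma'$, so $s$ obeys the same constraint.
\item The penalty is $\TV(\sigma)+|\sigma(0)|+|\sigma(1)|$. Adding $0$ and $1$ to the sites gives the bound of $M$ knots obtained by \citet{Aziznejad2020}, who also prove that a minimizer exists in their setting.
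\end{itemize}

\subsection{Role of the existence hypothesis}

The cost \eqref{eq:cost} need not have a minimizer. Take the layer sizes $(1,1,1)$, the data $(-1,1)$, $(0,0)$, $(1,1)$, the squared loss, $R_\ell=0$, and $\lambda>0$. With both weights equal to $1$, the activations $\sigma_{1,1}(x)=\varepsilon|x|$ and $\sigma_{1,2}(x)=x/\varepsilon$ fit the data at cost $2\lambda\varepsilon$ for any $\varepsilon>0$. The infimum is thus zero. A network of zero cost would be affine and would pass through three noncollinear points, which is impossible.

The hypothesis in the last sentence of Theorem~\ref{thm:main} therefore cannot be dropped. The first assertion of the theorem still applies in such cases and shows that the infimum over deep spline networks equals the infimum over all networks.

\section{Conclusion}

The representer theorem for deep neural networks follows from identity \eqref{eq:key} and one forward pass through the network. The proof is constructive: formula \eqref{eq:polygon} converts any network into a deep spline network that makes the same predictions on the training data at no greater cost.

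\end{document}
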